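# A horizon-free sample size for power dispatch with convex recourse and a fixed number of storages

Claude

*Autonomous unpublished manuscript*

We study two-stage stochastic programs over $T$ periods whose second stage is convex and links consecutive periods through $N$ state variables, such as reservoir contents. The first-stage decision enters each period in a Lipschitz way through $d$ bounded variables. Together with the random data it may shift the cost of a period by at most $M$, but it may not change the feasible state transitions. We prove that $d\,(2N/\varepsilon)^{O(N)}$ independent records suffice to estimate the expected recourse costs of all first-stage decisions simultaneously within $\varepsilon MT$. This number does not depend on the horizon, the reservoir sizes or the stochastic dependence between periods, and the first stage may be nonconvex or integer. We also show that the sample size must grow at least like $\exp(cN^{1/4})$ at a fixed accuracy. Without convexity of the second stage it can be forced to grow linearly in $T$, already for $N=1$.

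Keywords: Power dispatch under uncertainty, complete recourse, sample average approximation, uniform convergence.

## 1. Introduction

Generation schedules are fixed before demand is known, and the demand distribution has to be estimated from a limited stock of records. Gröwe, Römisch and Schultz [5] justified such an estimation for a system of thermal units, pumped storage plants and contracts. Their recourse is simple: each period is balanced on its own, so that only one-dimensional distributions need to be estimated. They stress that this ignores both the operational coupling and the stochastic dependence between periods, and they regard their model as a first step towards one with complete recourse and unit commitment.

The present paper asks how much data the larger model needs. Once the storage plants react to demand, the expected costs depend on a joint distribution in $T$ dimensions. The standard bounds for sample average approximation [7, 16] then ask for about $T\varepsilon^{-2}$ records, up to a logarithm, to reach accuracy $\varepsilon$ per period. For general convex Lipschitz integrands, uniform estimation does need a sample size proportional to the dimension [4]; see [3] for integer variables. Regularization gives dimension-free guarantees for a single computed solution [15], but it requires a convex first stage. Estimates on the decay of sensitivity in time [12] rest on uniform controllability and second-order conditions, which storage models need not satisfy.

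We show that the horizon can be removed from the sample size altogether. For a convex second stage with $N$ state variables and bounded perturbations of the period costs (assumptions (A1)–(A3) below), the required number of records depends only on $N$, on the number of first-stage variables acting in one period, and on the accuracy. No controllability, stationarity, smoothness or mixing is assumed. In particular, a reservoir or a contract may couple the first period with the last, so the horizon cannot simply be cut into independent pieces. To our knowledge, no bound of this kind was known.

The proof rests on a deterministic fact: the optimal value of such a convex program can be estimated from a bounded number of its periods. The closest earlier result we know is Newman's theorem [13] that read-once oblivious branching programs of bounded width are testable with a bounded number of queries. It concerns finitely many states. For a continuum of states we construct norms on states and prices by the method of John [6] and Lewis [9], and diagonalize their pairing in the spirit of balanced realizations [11]. The resulting $N$ singular values are the only time scales on which the program does more than average its data. The passage from few queries to small samples follows the connection between one-way communication and VC dimension [8].

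Section 2 describes the model, and section 3 contains the sample size bound. The deterministic result is proved in section 4. The examples of section 5 show that neither convexity nor a superpolynomial dependence on $N$ can be avoided. For standard facts from convex analysis and probability we refer to [14] and [2].

## 2. The model

The first-stage decision acts on period $t$ through a vector $x_t\in X_t\subset[0,1]^d$. We write $x=(x_1,\dots,x_T)$ and $X=X_1\times\dots\times X_T$. The random data of the whole horizon are denoted by $\xi$. Their distribution is arbitrary.

After $\xi$ has been observed, states $z_t\in E_t$ are chosen. Each $E_t$ is a Euclidean space of dimension at most $N$, where $N\ge1$. We put $E_0=E_T=\{0\}$ and include initial and terminal conditions in the first and last period. The recourse costs are

$$\Phi(x,\xi)=\min_z\ \sum_{t=1}^T f_t(x_t,\xi;z_{t-1},z_t). \tag{2.1}$$

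Variables belonging to a single period have been minimized out, so their number is unrestricted. Constraints are expressed by the value $+\infty$. We assume that $\Phi$ is finite and measurable in $\xi$, and that the following conditions hold for some $M>0$.

(A1) Each $f_t(x_t,\xi;\cdot)$ is closed and convex and has a bounded domain.

(A2) There are closed convex functions $f_t^0$ with $f_t^0-M\le f_t(x_t,\xi;\cdot)\le f_t^0+M$ for all $x_t$ and $\xi$.

(A3) $f_t(x_t,\xi;\cdot)\le f_t(x_t',\xi;\cdot)+M\|x_t-x_t'\|_\infty$ for all $x_t,x_t'$ and $\xi$.

The nominal functions $f_t^0$ may be arbitrarily large or steep and may vary arbitrarily with $t$. The stochastic program reads

$$\min\{g(x)+Q(x):x\in X^{\rm ad}\},\qquad Q(x)=\mathbb E\,\Phi(x,\xi), \tag{2.2}$$

where the real function $g$ and the set $X^{\rm ad}\subset X$ are arbitrary.

Let us put the system of [5] into this form. The first stage fixes the thermal generation, subject to any commitment rules and fuel quotas. Let $\chi_t$ be its total in period $t$ and $\xi_t$ the demand, and suppose that each ranges in an interval of length $\rho$. The second stage operates the $N_2$ pumped storage plants and the $N_3$ contracts. The state consists of the reservoir contents and the cumulated deliveries.

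Let $h_t$ be the net supply from these sources. The remaining imbalance $\xi_t-\chi_t-h_t$ is priced at $q_t^+$ or $q_t^-$ per unit, according to its sign, where $q_t^++q_t^-\ge0$. Then $f_t$ is the least imbalance cost among the operations that carry $z_{t-1}$ into $z_t$ within all limits. If the storage and contract constraints are consistent, (A1)–(A3) hold with

$$N=N_2+N_3,\qquad d=1,\qquad M=\rho\bar q,\qquad \bar q=\max_t\max\{|q_t^+|,|q_t^-|\}. \tag{2.3}$$

Here $x_t$ is the rescaled $\chi_t$, and $f_t^0$ belongs to the midpoints of the two intervals. Capacities and pumping efficiencies do not appear in (2.3).

## 3. Estimation and analysis of the model

Let $\xi^1,\dots,\xi^n$ be independent copies of $\xi$, and put

$$Q_n(x)=\frac1n\sum_{i=1}^n\Phi(x,\xi^i).$$

To state the deterministic result we need some terminology. A *chain* is a sequence $f=(f_1,\dots,f_T)$ of convex functions on the spaces $E_{t-1}\times E_t$. Its value is $v(f)=\inf_z\sum_t f_t(z_{t-1},z_t)$. A chain is *regular* if its members are finite and grow faster than linearly at infinity. Given a regular chain $f^0$, we call a chain $f$ *admissible* if $|f_t-f_t^0|\le1$ for all $t$.

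**PROPOSITION 3.1**

Let $f^0$ be a regular chain, $0<\eta<1$ and $q=(272N/\eta)^{110N}$. On a finite probability space there exist a random set $S$ of at most $q$ periods and a random functional $\hat v$ such that $\hat v(f)$ depends on $f$ only through $(f_t)_{t\in S}$, and

$$\mathbb E\,|\hat v(f)-v(f)|\le\eta T\qquad\text{for every admissible chain }f.$$

The set $S$ does not depend on $f$.

The proof is given in section 4. Our main result follows from it.

**THEOREM 3.2**

Assume (A1)–(A3), let $0<\varepsilon<1$, and let $n\ge d\,(4352N/\varepsilon)^{113N}$. Then, with probability at least $1-\exp(-n\varepsilon^2/8)$, the following hold:

(a) $\sup_{x\in X}|Q_n(x)-Q(x)|\le\varepsilon MT$;

(b) for every $g$ and $X^{\rm ad}$ for which (2.2) has a finite value, replacing $Q$ by $Q_n$ changes that value by at most $\varepsilon MT$, and every minimizer of the estimated problem is $2\varepsilon MT$-optimal for (2.2).

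*Proof*

Part (b) follows from (a). To prove (a), scale to $M=1$ and put $\eta=\varepsilon/16$. By (A2), the function $\Psi=\Phi-v(f^0)$ takes values in $[-T,T]$. Symmetrization with independent random signs $\sigma_i$ gives

$$\mathbb E\sup_x|Q_n(x)-Q(x)|\le2\,\mathbb E\sup_x\Big|\frac1n\sum_i\sigma_i\Psi(x,\xi^i)\Big|. \tag{3.1}$$

Fix the sample. Choose an $\eta$-net of at most $\lceil1/\eta\rceil^d$ points in each $X_t$, and let $X'$ be the product of these nets. By (A3), restricting the supremum on the right of (3.1) to $X'$ costs at most $\eta T$. Let $x(\sigma)\in X'$ attain the restricted supremum.

Only finitely many chains now occur, one for each $x\in X'$ and each $i$. Replace their members, and those of $f^0$, by Moreau envelopes with a common parameter. By (A1) the new chains are regular, and (A2) is preserved. As the parameter tends to zero, the coercive objective functions increase to the original closed ones, so their minima converge. We fix the parameter so that none of the finitely many values changes by more than $\eta T$.

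Apply proposition 3.1, subtract the constant $v(f^0)$ used to define $\Psi$, and truncate to $[-T,T]$. This gives random estimates $\hat\Psi(x,i)$ of $\Psi(x,\xi^i)$ with mean error at most $2\eta T$. Hence we can fix an outcome of $(S,\hat v)$ for which

$$\mathbb E_\sigma\,\frac1n\sum_i|\hat\Psi(x(\sigma),i)-\Psi(x(\sigma),\xi^i)|\le2\eta T.$$

The vector $(\hat\Psi(x,i))_{i\le n}$ depends only on $(x_t)_{t\in S}$. It therefore takes at most $\lceil1/\eta\rceil^{dq}$ values on $X'$. The maximal inequality for sub-Gaussian variables yields

$$\mathbb E_\sigma\max_{x\in X'}\Big|\frac1n\sum_i\sigma_i\hat\Psi(x,i)\Big|\le T\sqrt{\frac{2(1+dq\log\lceil1/\eta\rceil)}{n}}\le\eta T,$$

since $n\ge4dq\eta^{-3}$. Thus (3.1) is at most $8\eta T=\varepsilon T/2$.

Changing one record changes the supremum in (a) by at most $2T/n$. The bounded differences inequality completes the proof. □

*Remark 3.3*

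The scale $MT$ is the natural one. With strongly dependent demand, the recourse costs of a single schedule can have a standard deviation of this order. The theorem also covers finer and finer discretizations of one day, where $M$ is proportional to $1/T$.

*Remark 3.4*

By (a), the saving of an optimal schedule over any benchmark schedule is estimated within $2\varepsilon MT$, even if the benchmark was computed from the same records. This applies to the value of the stochastic solution and to the reserve rule examined in [5].

*Remark 3.5*

In the dispatch model, the records may be smoothed coordinatewise with a probability density $k$ and bandwidth $b_n$. This changes $Q_n$ by at most $\bar q\,b_nT\int|\tau|k(\tau)\,d\tau$. Theorem 3.2 therefore holds for such kernel estimates, with this term added to $\varepsilon MT$.

*Remark 3.6*

We have not optimized the constants, and the bound is far too large to certify samples of a few hundred records. Its content is the absence of $T$ and of the nominal data. We do not know whether, for fixed $N$, the exponent of $1/\varepsilon$ can be reduced to 2.

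## 4. Treatment of long horizons

This section proves proposition 3.1. Choose a power of two $\theta$ with $\eta/(272N)<\theta\le\eta/(136N)$, and put

$$R=\theta^{-4},\qquad\delta=\theta^{24}=R^{-6}.$$

By appending fewer than $T$ periods with zero costs and trivial state spaces, we may assume that $T$ is a power of two. It then suffices to achieve mean error $34(N+1)\theta T$ by reading at most $\theta^{-55(N+1)}$ periods.

For state trajectories $z$ and price trajectories $p$ in $E_0\times\dots\times E_T$, write $f_t(z)=f_t(z_{t-1},z_t)$ and

$$\omega_t(z,p)=\langle p_t,z_t\rangle-\langle p_{t-1},z_{t-1}\rangle,\qquad f_t^*(p)=\sup_z\{\omega_t(z,p)-f_t(z)\}.$$

Then $\sum_t\omega_t=0$. For a regular chain, convex duality gives

$$v(f)=\min_z\sum_tf_t(z)=-\min_p\sum_tf_t^*(p).$$

Let $z^0,p^0$ be optimal for $f^0$. In every chain, replace $f_t(z)$ by $f_t(z^0+z)-f_t^0(z^0)-\omega_t(z,p^0)$. This operation acts period by period and changes all values by the same constant. We may therefore assume

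$$f_t^0\ge f_t^0(0)=0,\qquad f_t^{0*}\ge f_t^{0*}(0)=0.$$

Every admissible chain now has $|v(f)|\le T$. Its primal and dual solutions belong to

$$Z=\Big\{z:\sum_tf_t^0(z)\le2T\Big\},\qquad P=\Big\{p:\sum_tf_t^{0*}(p)\le2T\Big\}.$$

Both sets are convex and compact and have $0$ as an interior point. Put

$$e_t(z,p)=1+f_t^0(z)+f_t^{0*}(p)+|\omega_t(z,p)|.$$

Since $\omega_t\le f_t^0+f_t^{0*}$ and $\sum_t\omega_t=0$, we have $\sum_t|\omega_t|\le8T$ on $Z\times P$. Consequently

$$\sum_te_t(z,p)\le13T\qquad(z\in Z,\ p\in P). \tag{4.1}$$

The first lemma is a version of the theorems of John and Lewis that treats all periods at once.

**LEMMA 4.1**

There are Euclidean norms $\|\cdot\|_t$ on the spaces $E_t$ and a finitely supported probability measure $\mu$ on $Z$ such that

(i) $\sum_t\|z_t\|_t\le NT$ for all $z\in Z$;

(ii) $\int\|z_t\|_t\,d\mu\le N$ for all $t$;

(iii) every $y\in E_t$ equals $\int\vartheta(z)z_t\,d\mu(z)$ for some function $\vartheta$ with $|\vartheta|\le\|y\|_t$.

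*Proof*

Let $m=\sum_t\dim E_t$. We may assume $m>0$. Maximize $\prod_t|\det A_t|$ over all linear maps $A_t:E_t\to E_t$ satisfying

$$\sum_t|A_tz_t|\le m\qquad\text{for all }z\in Z.$$

The maximum is attained at invertible maps, and $\|y\|_t=|A_ty|$ satisfies (i). Let $Z^*$ be the nonempty compact set on which the constraint is active. Put $K_t(z)=(A_tz_t)(A_tz_t)^\top/|A_tz_t|$, with value $0$ if $z_t=0$.

We claim that the tuple of identity maps is a convex combination of the tuples $(K_t(z))_t$, $z\in Z^*$. Otherwise it can be strictly separated from them by symmetric maps $Y_t$. All these tuples have total trace $m$. After adding a common multiple of the identity to the $Y_t$, we thus have

$$\sum_t\operatorname{tr}Y_t>0>\max_{z\in Z^*}\sum_t\operatorname{tr}(Y_tK_t(z)).$$

Uniformly on $Z$,

$$\sum_t|(\mathrm{Id}+\tau Y_t)A_tz_t|=\sum_t|A_tz_t|+\tau\sum_t\operatorname{tr}(Y_tK_t(z))+O(\tau^2).$$

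For small $\tau>0$, the maps $(\mathrm{Id}+\tau Y_t)A_t$ are therefore feasible and have a larger product of determinants. This contradiction proves the claim.

Hence $\int K_t\,d\mu=\mathrm{Id}$ for all $t$ and some finitely supported $\mu$. Taking traces gives (ii). For (iii), take $\vartheta(z)=\langle A_ty,A_tz_t\rangle/|A_tz_t|$, with value $0$ if $z_t=0$. □

The same argument for $P$ gives norms $\|\cdot\|'_t$ and a measure $\nu$. By the singular value decomposition there are coordinates $z_t^j$ and $p_t^j$, orthonormal for $\|\cdot\|_t$ and $\|\cdot\|'_t$ respectively, in which

$$\langle p_t,z_t\rangle=\sum_js_j(t)\,p_t^jz_t^j,\qquad s_1(t)\ge s_2(t)\ge\dots$$

We set $s_0(t)=\infty$, and $s_j(t)=0$ for $j>\dim E_t$. The numbers $s_j(t)$ are the local time scales of the model.

Define

$$\mathcal Z=\Big\{\int\vartheta(z)z\,d\mu(z):|\vartheta|\le1\Big\},\qquad z^c=\frac12\int z\,d\mu,$$

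and define $\mathcal P$ and $p^c$ in the same way from $\nu$. For a state trajectory $y$, put $|y|_t=\int|\langle p_t,y_t\rangle|\,d\nu(p)$. Properties (iii) and (ii) for $\nu$ give

$$\Big(\sum_js_j(t)^2(y_t^j)^2\Big)^{1/2}\le|y|_t\le N\Big(\sum_js_j(t)^2(y_t^j)^2\Big)^{1/2}. \tag{4.2}$$

With a pair $(z,p)\in Z\times P$ we associate

$$u=(1-\theta)z+\theta z^c,\qquad\pi=(1-\theta)p+\theta p^c, \tag{4.3}$$

$$\bar e_t=e_t(z,p)+e_t(z,\nu)+e_t(\mu,p)+e_t(\mu,\nu),$$

$$A=\{t:\|z_t\|_t>R\ \text{ or }\ \|p_t\|'_t>R\}.$$

A measure in place of an argument means integration. By (4.1) and lemma 4.1(i),

$$\sum_t\bar e_t\le52T,\qquad|A|\le2NT/R. \tag{4.4}$$

Every point of $u+\frac\theta2\mathcal Z$ has the form $(1-\theta)z+\theta\int\vartheta(z')z'\,d\mu(z')$ with $0\le\vartheta\le1$, and likewise for prices. Since $f_t^0$ and $f_t^{0*}$ are convex, nonnegative and zero at the origin,

$$e_t\le\bar e_t\quad\text{on}\quad(u+\tfrac\theta2\mathcal Z)\times(\pi+\tfrac\theta2\mathcal P). \tag{4.5}$$

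Moreover,

$$\big||y|_t-|y|_{t-1}\big|\le\int|\omega_t(y,p')|\,d\nu(p')\le\bar e_t\qquad\text{for }y=u\text{ and for }y\in\mathcal Z. \tag{4.6}$$

Next we describe how a stretch of periods $(a,b]=\{a+1,\dots,b\}$ responds to its surroundings. For trajectories $y$ and $\pi$ let

$$\hat y=\big(\sqrt{s_j(a)}\,y_a^j,\ \sqrt{s_j(b)}\,y_b^j\big)_j,\qquad\hat\pi=\big(-\sqrt{s_j(a)}\,\pi_a^j,\ \sqrt{s_j(b)}\,\pi_b^j\big)_j,$$

so that $\sum_{a<t\le b}\omega_t(y,\pi)=\hat\pi\cdot\hat y$. For admissible $f$ and arbitrary trajectories $u,\pi$, define

$$H_{ab}(f;u,\pi)=\min_y\Big\{\sum_{a<t\le b}f_t(y)-\hat\pi\cdot\hat y+\tfrac12|\hat y-\hat u|^2\Big\},$$

$$\Delta_{ab}(f;u,\pi)=H_{ab}(f;u,\pi)-H_{ab}(f^0;u,\pi).$$

The function $H_{ab}$ is convex in $u$ and concave in $\pi$. Dropping the square, or taking $y=u$, gives

$$-\sum_{a<t\le b}f_t^*(\pi)\le H_{ab}(f;u,\pi)\le\sum_{a<t\le b}\big(f_t(u)-\omega_t(u,\pi)\big). \tag{4.7}$$

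In particular, $|H_{ab}(f;u,\pi)|\le\sum_{a<t\le b}e_t(u,\pi)$. Admissibility gives $|\Delta_{ab}|\le b-a$.

Completing the square shows that $\Delta_{ab}(f;u,\pi)$ is a difference of two Moreau envelopes, evaluated at $\hat u+\hat\pi$. The gradient of this difference is 2-Lipschitz. A step of one half of the gradient increases the difference by at least $|\nabla\Delta_{ab}|^2/4$, and this increase cannot exceed $2(b-a)$. Therefore

$$|\Delta_{ab}(f;u,\pi)-\Delta_{ab}(f;u',\pi')|\le3\sqrt{b-a}\,\big(|\hat u-\hat u'|+|\hat\pi-\hat\pi'|\big). \tag{4.8}$$

Let $J$ be an interval of periods and $0\le r\le N$. We call $(a,b]$ *separated* for $(J,r)$ if $a,b\in J$, $a<b$, and

$$s_r(t)\ge|J|/\delta,\qquad s_{r+1}(t)\le\delta(b-a)\qquad\text{for }t=a,b. \tag{4.9}$$

We call it *tame* for $(z,p)$ if

$$a,b\notin A,\qquad\sum_{a<t\le b}\bar e_t\le R(b-a),\qquad\sum_{t\in J}\bar e_t\le R|J|. \tag{4.10}$$

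The next lemma is the central step. It says that, on all separated and tame stretches of $J$, the influence of the entire program is described by one element of a short list.

**LEMMA 4.2**

For each $J$ and $r$ there is a set $\mathcal N_J$ of at most $(3/\delta)^{2N}$ pairs of trajectories with the following property. For every $(z,p)\in Z\times P$ there exists $(u',\pi')\in\mathcal N_J$ such that

$$|\Delta_{ab}(f;u,\pi)-\Delta_{ab}(f;u',\pi')|\le\theta(b-a)$$

for all admissible $f$ and all separated, tame $(a,b]$. Here $u,\pi$ are given by (4.3).

*Proof*

Let $t_*=\min J-1$. The values at time $t_*$ of the trajectories in $R\mathcal Z$ form a symmetric convex body of dimension at most $N$. By the usual volume bound, it is covered by at most $(3/\delta)^N$ translates of its $\delta$-multiple, with centres in the body. For each centre, choose a trajectory in $R\mathcal Z$ with that value at $t_*$. Do the same for $R\mathcal P$, and let $\mathcal N_J$ be the product of the two lists.

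Fix $(z,p)$. We may assume that some stretch is tame. Then the last inequality in (4.10) holds, and there is a time $t_0\in J\setminus A$. For $t\notin A$ we have $\|u_t\|_t\le R$. By lemma 4.1(iii), some $\tilde u\in R\mathcal Z$ agrees with $u$ at $t_0$. Write

$$\tilde u=u'+y'+y'',$$

where $u'$ is on the list, $y'\in\delta R\mathcal Z$ and $y''_{t_*}=0$. Then $y''\in3R\mathcal Z$. Choose $\pi'$ in the same manner.

The trajectory $w=u-u'-y'$ is the sum of $u-\tilde u$, which vanishes at $t_0$, and $y''$, which vanishes at $t_*$. By (4.6),

$$|w|_t\le(1+R)R|J|+3R^2|J|\le5R^2|J|\qquad(t\in J).$$

Now let $(a,b]$ be separated and tame, and put $\ell=b-a$. By (4.2) and (4.9), the projection of $w_a$ onto the first $r$ coordinates has norm at most $5R^2\delta$. It is thus the value at $a$ of some $y^\circ\in5R^2\delta\mathcal Z$. Set

$$y=y'+y^\circ\in6R^2\delta\mathcal Z,\qquad\zeta=u-u'-y.$$

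The first $r$ coordinates of $\zeta_a$ vanish. Since $u'+y\in2R\mathcal Z$, we have $\|\zeta_t\|_t\le R+2RN\le R^2$ for $t=a,b$. Using (4.2), (4.9), and then (4.6), (4.10), we obtain

$$|\zeta|_a\le N\delta\ell R^2\le\ell,\qquad|\zeta|_b\le\ell+(1+2R)R\ell\le3R^2\ell.$$

At each endpoint, the coordinates $j>r$ contribute at most $\delta\ell R^4$ to $|\hat\zeta|^2$. The coordinates $j\le r$ contribute nothing at $a$, and at most $|\zeta|_b^2/s_r(b)\le9R^4\delta\ell$ at $b$. Hence

$$|\hat\zeta|\le4R^2\sqrt{\delta\ell}.$$

In the same way, $\pi-\pi'$ is the sum of an element $\tilde y\in6R^2\delta\mathcal P$ and a remainder satisfying the same bound as $\zeta$.

We first move from $(u,\pi)$ to $(u-y,\pi)$, and then to $(u-y,\pi-\tilde y)$. On the set in (4.5) we have $|H_{ab}|\le R\ell$, both for $f$ and for $f^0$. A convex or concave function $\phi$ on $[-1,1]$ with $|\phi|\le R\ell$ satisfies $|\phi(\tau)-\phi(0)|\le2R\ell|\tau|$. Each of our two moves corresponds to $|\tau|=12R^2\delta/\theta$. Together they change $\Delta_{ab}$ by at most $96R^3\delta\ell/\theta=96\theta^{11}\ell$.

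By (4.8), the remaining move to $(u',\pi')$ changes $\Delta_{ab}$ by at most $24R^2\sqrt\delta\,\ell=24\theta^4\ell$. The sum of the two errors is less than $\theta\ell$. □

We now divide the horizon so that lemma 4.2 can be applied $N+1$ times. We construct nested partitions into dyadic intervals, called *cells* of orders $r=0,\dots,N+1$. Along with them we construct sets $G_0\supset\dots\supset G_{N+1}$ of periods such that

$$s_r(t)\ge|J|/\delta\quad\text{for }t\in G_r\cap J,\text{ whenever }J\text{ is a cell of order }r\text{ with }|J|>1. \tag{4.11}$$

The whole horizon is the only cell of order 0, and it equals $G_0$. A cell $J$ of order $r\le N$ is treated in three steps, none of which depends on the admissible chain.

(i) For a dyadic interval $D\subset J$, put

$$C(D)=\{t\in D\cap G_r:s_{r+1}(t)\le\delta|D|\}.$$

Call $D$ *light* if $|D|>1$ and $|C(D)|\ge\theta|D|$. The maximal dyadic subintervals of $J$ that are not light are called *leaves*. They partition $J$.

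For each leaf $L$ with $|L|>1$, delete $C(L)$ from $G_r$. Doing this in all cells defines $G_{r+1}$ and deletes at most $\theta T$ periods. Divide each leaf $L$ into cells of order $r+1$ and length $\max\{1,\delta^2|L|\}$. There are at most $\delta^{-2}$ of them per leaf, and (4.11) holds for $r+1$.

(ii) Number the leaves of $J$ from left to right. Mark the leaves in a residue class modulo $1/\theta$ of least total length; the class may be empty. The marked leaves have total length at most $\theta|J|$. The unmarked leaves form runs of fewer than $1/\theta$ leaves each.

For a marked leaf $L$, let $\lambda(L)$ be the number of periods in the longer adjacent run. Let $D(L)\subset J$ be the smallest dyadic interval that strictly contains $L$ and has length at least $\theta\lambda(L)$. The maximal intervals among the $D(L)$ are called *separators*. They are disjoint. They are light, because each strictly contains a leaf. Their total length is at most

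$$\sum_L\big(2|L|+2\theta\lambda(L)\big)\le6\theta|J|.$$

(iii) Removing the separators breaks $J$ into pieces, each contained in a run. At most two pieces touch an end of $J$; these are the *outer* pieces. Any other piece $I$ lies between two separators $D,D'$. They contain the marked leaves bordering the run of $I$, and hence the corresponding intervals $D(L)$. Thus $|D|,|D'|\ge\theta|I|$.

We call $I$ a *block* if also $|D|,|D'|\le|I|$, and *short* otherwise. The short pieces have total length at most $12\theta|J|$. Separators and short pieces together therefore occupy at most $18\theta|J|$ periods.

For every separator $D$, choose a cut time uniformly in $C(D)$. The cut times $a,b$ on the two sides of a block $I$ determine a stretch $(a,b]\supset I$ of length at most $3|I|$. These stretches are disjoint. By (4.11) and the definition of $C(D)$, they are separated for $(J,r)$. Averaging over the cut times, define vectors indexed by $\mathcal N_J$:

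$$\Delta_I(f)=\big(\mathbb E\,\Delta_{ab}(f;u',\pi')\big)_{(u',\pi')\in\mathcal N_J},\qquad\Sigma_J(f)=\sum_{I\text{ block of }J}\Delta_I(f).$$

**LEMMA 4.3**

Let $f,h$ be admissible chains that agree outside the blocks of the cells of order $r$. Then

$$|v(f)-v(h)|\le12\theta T+\sum_{J\text{ of order }r}\|\Sigma_J(f)-\Sigma_J(h)\|_\infty.$$

*Proof*

Let $z$ be primal optimal for $f$ and $p$ dual optimal for $h$, and form $u,\pi$ as in (4.3). We have $\sum_tf_t(z^c)\le2T$ and $\sum_th_t^*(p^c)\le2T$. Convexity gives

$$\sum_tf_t(u)\le v(f)+3\theta T,\qquad\sum_th_t^*(\pi)\le-v(h)+3\theta T.$$

Add these inequalities and subtract $\sum_t\omega_t(u,\pi)=0$. Outside the stretches we have $f_t=h_t$, so that $f_t(u)+h_t^*(\pi)-\omega_t(u,\pi)\ge0$. On each stretch we use (4.7). For every choice of cut times, this yields

$$v(f)-v(h)+6\theta T\ge\sum_{(a,b]}\big(\Delta_{ab}(f;u,\pi)-\Delta_{ab}(h;u,\pi)\big). \tag{4.12}$$

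By (4.4), the stretches violating one of the two inequalities in (4.10) have total length at most $104T/R$. If $D$ borders the block $I$, then $|C(D)|\ge\theta^2|I|$. Its cut time therefore lies in $A$ with probability at most $|A\cap D|/(\theta^2|I|)$. Since each separator borders at most two blocks, the stretches with an endpoint in $A$ have expected total length at most $6|A|/\theta^2$. Altogether, the stretches that are not tame have expected total length at most

$$104\theta^4T+12N\theta^2T\le\theta T.$$

In each cell, replace $(u,\pi)$ by the pair from lemma 4.2, which does not depend on the cut times. This changes $\Delta_{ab}$ by at most $\theta(b-a)$ on a tame stretch and by at most $2(b-a)$ on any other. The expected total change is at most $3\theta T$ for each of $f$ and $h$. Taking expectations in (4.12) bounds $v(h)-v(f)$ as asserted. Interchanging $f$ and $h$ completes the proof. □

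*Proof of proposition 3.1*

We modify the given admissible chain until it is determined by few of its original members.

Since $s_{N+1}=0$, (4.11) shows that the cells of order $N+1$ with more than one period do not meet $G_{N+1}$. Their total length is thus at most $(N+1)\theta T$. Replace the chain by $f^0$ on these cells. Its value changes by at most $(N+1)\theta T$, and on each cell of order $N+1$ it is now determined by at most one original member.

For $r=N,N-1,\dots,0$, perform the following step on all cells $J$ of order $r$.

First replace the current chain by $f^0$ on the separators and short pieces. This changes its value by at most $18\theta T$. Call the result $f$.

If $J$ has blocks, let $W\le|J|$ be their total length. Draw $k=\theta^{-5}$ blocks $I_1,\dots,I_k$ with probabilities $|I|/W$, independently of each other and of all other draws. Put

$$\hat\Sigma_J=\frac1k\sum_{i=1}^k\frac W{|I_i|}\,\Delta_{I_i}(f).$$

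The terms being averaged have mean $\Sigma_J(f)$, and their coordinates are bounded in absolute value by $3|J|$. By Hoeffding's lemma and the maximal inequality,

$$\mathbb E\,\|\hat\Sigma_J-\Sigma_J(f)\|_\infty\le3|J|\sqrt{\frac{2\log(2|\mathcal N_J|)}k}\le\theta|J|.$$

Here we used $\log(2|\mathcal N_J|)\le50N\log(1/\theta)$ and $N\le1/(136\theta)$.

Now replace the members of $f$ on the blocks of $J$ by admissible ones for which $\Sigma_J$ is closest to $\hat\Sigma_J$, up to a tolerance of $\theta|J|$. The members on the separators are fixed, so this choice can be made by a rule depending on $\hat\Sigma_J$ alone. The new chain $h$ satisfies

$$\|\Sigma_J(h)-\Sigma_J(f)\|_\infty\le2\|\hat\Sigma_J-\Sigma_J(f)\|_\infty+\theta|J|.$$

By lemma 4.3, the entire step changes the value by at most $(18+12+3)\theta T$ in the mean.

On $J$, the chain $h$ is determined by the previous chain on the sampled blocks and the outer pieces. Each of these lies in a run, which contains at most $\theta^{-1}\delta^{-2}$ cells of order $r+1$. Hence at most

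$$(k+2)\,\theta^{-1}\delta^{-2}\le\theta^{-55}$$

such cells are needed, and their selection does not depend on the chain.

After the step $r=0$, the chain is determined by at most $\theta^{-55(N+1)}$ original members. Let $S$ be the set of their periods, and let $\hat v$ be the value of the final chain. The mean error is at most $34(N+1)\theta T$, as required. □

## 5. Test problems

We finish with two families of examples that limit any strengthening of theorem 3.2. They apply to every decision rule, whether or not it uses sample averages.

We say that a model with $g=0$ and $M=1$ *resists $n$ records* if the following holds. For every rule, possibly randomized, that selects a feasible decision from $n$ independent records, there is a distribution of $\xi$ under which its expected excess costs are at least $T/24$.

**THEOREM 5.1**

(a) For every integer $L\ge2$ there is a model satisfying (A1)–(A3), with $d=M=1$ and $N\le1728L^4$, that resists $2^{L-2}$ records. Its second stage is a linear program in which only the right-hand side is random.

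(b) For every $T\ge64$ there is a model with $N=d=M=1$ that resists $\lfloor T/64\rfloor$ records and satisfies (A1)–(A3) except for convexity.

*Proof*

Suppose that $\xi$ takes values in a set of even cardinality $m$, and that for each $\sigma\in\{0,1\}^m$ there is a decision $x^\sigma$ with

$$\Phi(x^\sigma,i)=0\ \text{ if }\sigma_i=1,\qquad\Phi(x^\sigma,i)\ge T/8\ \text{ if }\sigma_i=0. \tag{5.1}$$

Let $X^{\rm ad}$ consist of the $x^\sigma$ for which $\sigma$ has $m/2$ ones. Choose a set $U$ of $m/2$ indices uniformly at random, and let $\xi$ be uniform on $U$. The optimal value is zero.

Given at most $m/4$ records, every index belongs to $U$ with conditional probability at least $1/3$. Any selected $\sigma$ has $m/2$ zeros, so $\sigma_\xi=0$ with probability at least $1/3$. The expected costs are therefore at least $T/24$ for some $U$. It remains to realize (5.1).

(a) We write the sum-check protocol [10] as a linear program; see [1] for its use with inputs held by two parties. Let $m=2^L$, and identify the indices with $\{0,1\}^L$.

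Take a field $F$ of characteristic two with $4L+2\le|F|\le12L$. Let $\mathrm{Tr}:F\to\{0,1\}$ be its trace, and put $F'=F\setminus\{0,1\}$. Let $\tilde\sigma$ and $\beta_i$ be the multilinear polynomials over $F$ extending $\sigma$ and the indicator of $i$. The polynomial $\beta_i$ has no zero in $(F')^L$.

The periods are the pairs $t=(r,w)\in(F')^L\times F$ in lexicographic order. Put $x_t^\sigma=\mathrm{Tr}(w\tilde\sigma(r))$. The state consists of $L$ probability vectors $\lambda_1,\dots,\lambda_L$ on the polynomials $\gamma$ over $F$ of degree at most two. Thus $N=L|F|^3\le1728L^4$. We impose three kinds of linear constraints:

(i) $\lambda_j$ stays constant as long as $(r_1,\dots,r_{j-1})$ does;

(ii) $\gamma(0)+\gamma(1)=1$ holds $\lambda_1$-almost surely;

(iii) for $j<L$, the law of $\gamma(0)+\gamma(1)$ under $\lambda_{j+1}$ equals the law of $\gamma(r_j)$ under $\lambda_j$.

These constraints can be satisfied recursively by polynomials of the form $cY$. The cost of period $t$ is

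$$\big|x_t-\varphi_t(\beta_i(r))\big|,\qquad\text{where}\quad\varphi_t(\beta)=\lambda_L\{\gamma:\mathrm{Tr}(w\gamma(r_L)/\beta)=1\}.$$

It equals the least $y$ with $y\ge\pm(x_t-\varphi_t(\beta))-\mathbf 1\{\beta\ne\beta_i(r)\}$ for all $\beta\ne0$. Hence only the right-hand side is random, and (A1)–(A3) hold.

Put

$$\gamma_j^*(Y)=\sum_{a\in\{0,1\}^{L-j}}(\tilde\sigma\beta_i)(r_1,\dots,r_{j-1},Y,a).$$

Then $\gamma_1^*(0)+\gamma_1^*(1)=\sigma_i$ and $\gamma_{j+1}^*(0)+\gamma_{j+1}^*(1)=\gamma_j^*(r_j)$. Also $\gamma_L^*(r_L)=\tilde\sigma(r)\beta_i(r)$. If $\sigma_i=1$, the point masses at the $\gamma_j^*$ are feasible and have zero cost.

Let $\sigma_i=0$, and consider any feasible trajectory. Put $\alpha_j=\lambda_j\{\gamma:\gamma(r_j)=\gamma_j^*(r_j)\}$ and $\alpha_0=0$. By (ii) and (iii), $\lambda_j\{\gamma_j^*\}\le\alpha_{j-1}$. Every other polynomial agrees with $\gamma_j^*$ at no more than two points. By (i), the average of $\alpha_j$ over $r_j$ is therefore at most $\alpha_{j-1}+2/|F'|$. Thus the average of $\alpha_L$ over $r$ is at most $1/2$.

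If $\gamma(r_L)\ne\gamma_L^*(r_L)$, then $\mathrm{Tr}(w\gamma(r_L)/\beta_i(r))$ differs from $x_t^\sigma$ for half of all $w$. Since $x_t^\sigma$ is binary, the cost of period $t$ is the $\lambda_L$-probability of such a difference. The total costs are at least $T/4$, which proves (5.1).

(b) Let $m=2\lfloor T/16\rfloor$. By the Gilbert–Varshamov bound there are words $x^\sigma\in\{0,1\}^T$, $\sigma\in\{0,1\}^m$, at mutual Hamming distance at least $T/4$. Let the state be an integer that stays constant in time and encodes some $\sigma'\in\{0,1\}^m$. Let period $t$ cost

$$\tfrac12|x_t-x_t^{\sigma'}|+\tfrac12(1-\sigma'_\xi).$$

Take $x=x^\sigma$ and $\xi=i$. If $\sigma_i=1$, the choice $\sigma'=\sigma$ costs nothing. If $\sigma_i=0$, then either $\sigma'_i=0$ or $\sigma'\ne\sigma$, and the costs are at least $T/8$ in both cases. Thus (5.1) holds with $m/4\ge T/64$. □

*Remark 5.2*

Fix $d=1$ and a sufficiently small accuracy per period. By theorems 3.2 and 5.1(a), the worst-case sample size over all horizons and all models satisfying (A1)–(A3) lies between $\exp(cN^{1/4})$ and $\exp(CN\log N)$ for large $N$, with constants $c,C>0$. Its exact growth remains open.
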